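\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Tmin}{\mathcal{T}}

\begin{document}

\title{The Time--Memory Tradeoff of Stable Linear Accumulation
Algorithms for Fourier Integral Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the workspace needed to apply a discrete Fourier
integral operator with $n=N^d$ unknowns by a linear algorithm that only
reads its input and only adds to its output. The multiscale butterfly
algorithm of Li, Yang and Ying is of this kind. Assume a smooth phase
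whose mixed Hessian is nonsingular at some point, a fixed small error,
and bounded cancellation. With $S\le n$ words of workspace, the least
number of accesses to the input and output is then of order
$n^{3/2}/\sqrt S$. In particular, $O(n\log n)$ operations require
$\Omega(n/\log^2n)$ words. At fixed interpolation order, reordering the
two-dimensional multiscale butterfly algorithm with leaf width $b$
lowers its workspace from $O(N^2/b^2)$ to $O(N^2/b^4)$. For the exact,
cancellation-free Fourier transform, with $N$ a square and
$1\ll S\ll n$, the optimal number of accesses is
$(\sqrt2+o(1))n^{3/2}/\sqrt S$. The bound on cancellation is necessary:
for every smooth phase, a cancellation factor $\kappa\le n/S$ saves a
power of $\kappa$.
\end{abstract}

\section{Introduction}

The subject of this paper is the memory needed to evaluate the discrete
Fourier integral operator (FIO)
\begin{equation}\label{eq:fio}
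u(x)=\sum_{\xi\in\Omega}K(x,\xi)g(\xi),\qquad
K(x,\xi)=\ee(\Phi(x,\xi)),\qquad x\in X,
\end{equation}
where $\ee(t)=e^{2\pi i t}$ and
\begin{itemize}
\item $X=N^{-1}\Z^d\cap[0,1)^d$ and $\Omega=\Z^d\cap[-N/2,N/2)^d$ have
$n=N^d$ points each, with $d$ fixed;
\item the phase $\Phi$ is real, $C^\infty$ for $\xi\ne0$, and positively
homogeneous of degree one in $\xi$, with $\Phi(x,0)=0$.
\end{itemize}
Write $\Phi_{x\xi}$ for the mixed Hessian and
$\rho=|\det\Phi_{x\xi}|$. We call $\Phi$ \emph{somewhere nondegenerate}
if $\rho(x,\xi)\neq0$ for some $x\in[0,1]^d$ and $\xi\ne0$. This holds
whenever $\Phi(x,\xi)-x\cdot\xi$ is periodic in $x$ (see
Section~\ref{sec:examples}). Implicit constants may depend on $d$ and
$\Phi$. Further dependence is shown by subscripts.

\subsection{Previous work}

Cand\`es, Demanet and Ying \cite{CDY} evaluate \eqref{eq:fio} with
$O(n\log n)$ operations and $O(n)$ memory. Li, Yang and Ying \cite{LYY}
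split $\Omega$ into dyadic coronas and add the contributions of the
pieces to the output one after another. For $d=2$ they report a
workspace of $O(N^2/b^2)$, where $b$ is the width of the smallest
frequency boxes. Other work treats parallel execution \cite{PDMY},
error bounds \cite{BBM}, and compact storage of the operator
\cite{LY,tensor}. We know of no lower bound on the workspace of
algorithms that accumulate their output in this way.

For the discrete Fourier transform (DFT), the classical tradeoff
between time $T$ and space $S$, measured in words, is $TS=\Omega(n^2)$.
It is known in several models \cite{SS,Tompa,Abr}, including a quantum
one \cite{BKW}. These results require each output to be produced in
final form. At the other extreme, if a large array may be both read and
rewritten, quasi-linear time is possible with very little extra space
\cite{HR,MSW}. Neither setting describes an output that is built up by
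additions.

Lower bounds for the DFT under numerical restrictions go back to
Morgenstern \cite{Mor}; see also Ailon \cite{Ailon}. The closest to ours
is Pudl\'ak's bound $\Omega(n^{3/2})$ for depth-two circuits with
bounded coefficients \cite{Pud}. A depth-two circuit is a special
accumulation algorithm with one word of workspace. With no numerical
restriction, the exponent $3/2$ can be beaten for the Walsh--Hadamard
transform \cite{Alman,AGP}.

\subsection{Motivation}

In \cite{LYY} the parameter $b$ is a constant. If it is allowed to grow,
it trades time for memory. On the outer corona each input is read, and
each output is incremented, about $b^2$ times. A workspace $S\asymp
N^2/b^2$ is thus paid for with $T\asymp b^2N^2$ accesses.

These values lie on the classical curve $TS\asymp n^2$, which might
suggest that the memory bound is optimal. However, the classical
theorems do not apply, because the algorithm returns to each output many
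times. We ask what the best tradeoff is when such returns are allowed.

\subsection{Our contribution}

Let $\Tmin(S,\eps,\kappa)$ be the least number of input and output
accesses of a linear accumulation algorithm with $S$ words of workspace,
relative Frobenius error at most $\eps$, and cancellation factor at most
$\kappa$. These terms are defined in Section~\ref{sec:model}. Let $\Phi$
be somewhere nondegenerate, $\eps>0$ fixed and small, and $N$ large. Our
main result is that for each fixed $\kappa\ge1+\eps$,
\begin{equation}\label{eq:main}
\Tmin(S,\eps,\kappa)\asymp_{\eps,\kappa}\frac{n^{3/2}}{\sqrt S},
\qquad 1\le S\le n
\end{equation}
(Theorems~\ref{thm:lower} and \ref{thm:upper}). The true curve is
therefore $T^2S\asymp n^3$, with no logarithmic factors. The lower bound
assumes no butterfly structure and charges nothing for arithmetic in the
workspace. It also holds, with no assumption on $\kappa$, for algorithms
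that tolerate worst-case relative perturbations of a fixed size in the
values they read and add. Three further results complete the picture.
\begin{itemize}
\item At fixed interpolation order, the algorithm of \cite{LYY} can be
run in workspace $O(N^2/b^4)$ with $O(N^2(b^2+\log N))$ operations
(Proposition~\ref{prop:reorder}). By \eqref{eq:main}, $O(b^2N^2)$
accesses and bounded cancellation force a workspace $\Omega(N^2/b^4)$.
\item The leading constant in our matrix lower bound is sharp. For the
DFT, with $N$ a square, $S\to\infty$ and $S/n\to0$, we obtain
$\Tmin(S,0,1)^2S\sim2n^3$. At fixed $\eps>0$, no periodic, everywhere
nondegenerate FIO has a larger constant (Section~\ref{sec:examples}).
\item The dependence on $\kappa$ is polynomial. Under the assumptions
of \eqref{eq:main} on $\Phi,\eps,N$, there is $c=c(d)>0$ such that for
$2\le\kappa\le n/S$,
\[
\kappa^{-2}\,\frac{n^{3/2}}{\sqrt S}\lesssim\Tmin(S,\eps,\kappa)
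\lesssim_\eps\kappa^{-c}\,\frac{n^{3/2}}{\sqrt S}
\]
(Theorem~\ref{thm:cancel}). So \eqref{eq:main} is false without a
stability assumption.
\end{itemize}

\subsection{Organization}

Section~\ref{sec:model} defines the model, and Section~\ref{sec:lower}
proves the lower bounds. Section~\ref{sec:upper} gives the matching
algorithms. Section~\ref{sec:cancel} shows what cancellation can gain.
Examples are worked out in Section~\ref{sec:examples}, and
Section~\ref{sec:conclusion} lists what remains open.

\section{Accumulation algorithms}\label{sec:model}

An \emph{accumulation algorithm} with $S$ registers has a workspace
$\zeta\in\mathbb C^S$ and an output array $u$, both initially zero. It
performs a fixed sequence of \emph{transfers} $t=1,\dots,T$. Each is one
of the following.
\begin{enumerate}
\item A \emph{load}: $\zeta\leftarrow F_t\zeta+\alpha_t\,g(\xi_t)$.
\item An \emph{update}: $u(x_t)\leftarrow u(x_t)+\beta_t^{\top}\zeta$,
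followed by $\zeta\leftarrow F_t\zeta$.
\end{enumerate}
The matrices $F_t$, the vectors $\alpha_t,\beta_t$ and the addresses
$\xi_t,x_t$ are arbitrary, but do not depend on $g$. Storing or
generating them is free. A linear straight-line program that keeps $S$
intermediate values, only reads $g$, and only adds to $u$ has this form
with $S+O(1)$ registers. Its operation count is $\Omega(T)$.

A \emph{link} is a pair $(s,t)$ of a load $s$ and an update $t>s$. Its
weight is
\begin{equation}\label{eq:H}
H(t,s)=\beta_t^{\top}F_{t-1}\cdots F_{s+1}\alpha_s .
\end{equation}
Summing over the links with $x_t=x$ and $\xi_s=\xi$, define
\[
M(x,\xi)=\sum H(t,s),\qquad M^\sharp(x,\xi)=\sum|H(t,s)| .
\]
The algorithm computes $u=Mg$. Its \emph{error} and its
\emph{cancellation factor} are
\[
\norm{M-K}_F/\norm K_F\qquad\text{and}\qquad
\norm{M^\sharp}_F/\norm K_F .
\]
An entrywise error of $\eps$ gives an error of at most $\eps$.

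The cancellation factor is large only if different passes over the same
input and output contribute large terms that cancel. Cancellation inside
the product \eqref{eq:H} is not counted. We call an algorithm
\emph{single-link} if each pair $(x,\xi)$ has at most one link of nonzero
weight. Then $M^\sharp=|M|$, so error $\eps$ implies a cancellation
factor of at most $1+\eps$. The algorithm of \cite{LYY} and all
algorithms in Section~\ref{sec:upper} are single-link.

\section{Lower bounds}\label{sec:lower}

We begin with arbitrary matrices whose entries have modulus one. As in
Hong and Kung \cite{HK}, the computation is cut into windows. Links
inside a window reach few matrix entries. Links that leave a window pass
through the workspace and so form a matrix of low rank. Both kinds
correlate weakly with $K$.

\begin{theorem}\label{thm:matrix}
Let $K$ be a matrix with $E$ entries, all of modulus one, and spectral
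norm $\norm K$. If an accumulation algorithm with $S$ registers has error
at most $\eps<1$ and $\norm{M^\sharp}_F\le\Gamma$, then
\[
T\ \ge\ \frac{(1-\eps)^2E^2}
{\Gamma^2\bigl(\norm K\sqrt{S/2}+1/8\bigr)} .
\]
\end{theorem}

\begin{proof}
Fix an integer $D\ge1$ and an offset $\theta\in\{0,\dots,D-1\}$. Cut the
time axis into the windows $I_j=\{\theta+jD+1,\dots,\theta+(j+1)D\}$. Let
$V_j$ be the part of $M$ contributed by links with both ends in $I_j$.
Let $W_j$ be the part contributed by links that start in $I_j$ and end
after it. Then $M=\sum_j(V_j+W_j)$. Entrywise,
$\sum_j(|V_j|+|W_j|)\le M^\sharp$, and hence
\begin{equation}\label{eq:energy}
\sum_j\bigl(\norm{V_j}_F^2+\norm{W_j}_F^2\bigr)\le\Gamma^2 .
\end{equation}

If $I_j$ contains $p_j$ links, then $V_j$ has at most $p_j$ nonzero
entries. For the Frobenius inner product this gives
$|\langle K,V_j\rangle|\le\sqrt{p_j}\,\norm{V_j}_F$. Splitting the product
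\eqref{eq:H} at the end of $I_j$ shows that $W_j$ factors through
$\mathbb C^S$. Its nuclear norm is therefore at most
$\sqrt S\norm{W_j}_F$, and
$|\langle K,W_j\rangle|\le\norm K\sqrt S\,\norm{W_j}_F$.

Put $P_\theta=\sum_jp_j$. Let $Q_\theta$ count the windows whose last
point lies in $\{1,\dots,T-1\}$; for all other windows $W_j=0$. The
Cauchy--Schwarz inequality and \eqref{eq:energy} give
\begin{equation}\label{eq:cs}
(1-\eps)^2E^2\le|\langle K,M\rangle|^2
\le\Gamma^2\bigl(P_\theta+Q_\theta S\norm K^2\bigr).
\end{equation}

We now average over $\theta$. The mean of $Q_\theta$ is at most $T/D$. To
bound the mean of $P_\theta$, let $a_s=1$ if transfer $s$ is a load and
$a_s=0$ otherwise, and extend $a$ to $\Z$ with period $T$. The numbers
\[
c_k=\sum_{s=1}^Ta_s(1-a_{s+k})
\]
satisfy $c_0=0$ and $c_{-k}=c_k$. There are at most $c_k$ links with
$t-s=k$, and each lies inside a window for $\max(D-k,0)$ offsets. With
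$w_s=a_s+\dots+a_{s+D-1}$, we obtain
\[
\sum_\theta P_\theta\le\frac12\sum_{|k|<D}(D-|k|)c_k
=\frac12\sum_{s=1}^Tw_s(D-w_s)\le\frac{TD^2}8 .
\]
The average of \eqref{eq:cs} thus gives
\[
(1-\eps)^2E^2\le\Gamma^2\,T\Bigl(\frac D8+\frac{S\norm K^2}D\Bigr).
\]
The choice $D=\lceil\sqrt{8S}\,\norm K\rceil$ completes the proof.
\end{proof}

An FIO matrix may have a large norm, because the phase may degenerate.
It is enough to find one large submatrix of small norm. The following is
a lattice version of H\"ormander's $L^2$ estimate \cite{Hor}.

\begin{lemma}\label{lem:norm}
Let $\Phi$ be somewhere nondegenerate. There is $c_0>0$ such that, for
all large $N$, $K$ has a submatrix $K'$ with at least $c_0n$ rows, at
least $c_0n$ columns, and $\norm{K'}\lesssim\sqrt n$.
\end{lemma}

\begin{proof}
By continuity and homogeneity, $\rho(x_0,\omega_0)\ne0$ for some
$x_0\in(0,1)^d$ and $|\omega_0|=1/4$. For a small fixed $\delta>0$, keep
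the rows with $|x-x_0|\le\delta$ and the columns with
$|\xi/N-\omega_0|\le\delta$. Let $\chi\ge0$ be smooth, equal to one for
$|x-x_0|\le\delta$, and supported in
$\{|x-x_0|\le2\delta\}\subset(0,1)^d$.

For two kept columns put $\psi(x)=\Phi(x,\xi)-\Phi(x,\xi')$ and
$\lambda=|\xi-\xi'|\le2\delta N$. The gradient $\nabla\psi$ is an average
of $\Phi_{x\xi}$ applied to $\xi-\xi'$. If $\delta$ is small enough, then
on the support of $\chi$
\[
\lambda\lesssim|\nabla\psi|\le N/2,\qquad
|\partial^\gamma\psi|\lesssim_\gamma\lambda .
\]
By Poisson summation,
\[
G(\xi,\xi'):=\sum_{x\in X}\chi(x)\ee(\psi(x))
=n\sum_{k\in\Z^d}\int\chi(x)\,\ee(\psi(x)-Nk\cdot x)\,dx .
\]
Integrate by parts $d+1$ times. The integral with $k=0$ is
$O((1+\lambda)^{-d-1})$. For $k\ne0$ the phase has gradient at least
$N|k|/2$, and the integral is $O((N|k|)^{-d-1})$. Hence
$|G(\xi,\xi')|\lesssim n(1+|\xi-\xi'|)^{-d-1}$. Schur's test gives
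\[
\norm{K'g}^2\le\sum_{\xi,\xi'}G(\xi,\xi')g(\xi)\overline{g(\xi')}
\lesssim n\norm g^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\Phi$ be somewhere nondegenerate. There are $\eps_0,c,N_0>0$ such
that the following hold for $N\ge N_0$, $0\le\eps\le\eps_0$ and $S\ge1$.
\begin{itemize}
\item[(a)] $\Tmin(S,\eps,\kappa)\ge c\,\kappa^{-2}n^{3/2}/\sqrt S$ for
every $\kappa\ge1$.
\item[(b)] Let $0<\eta<1$. Suppose that an accumulation algorithm with
$S$ registers has error at most $\eps$ whenever each vector
$\alpha_s,\beta_t$ is multiplied by its own factor in $[1-\eta,1+\eta]$.
Then $T\ge c\,\eta^4n^{3/2}/\sqrt S$.
\end{itemize}
\end{theorem}

Part (b) needs no bound on the cancellation factor. It models worst-case
rounding at the transfers, with exact arithmetic in the workspace. A
single-link algorithm of error at most one gains only $O(\eta)$ further
error under these perturbations, so (b) is also sharp in $n$ and $S$.

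\begin{proof}
(a) Take $K'$ from Lemma~\ref{lem:norm}; it has $E\ge c_0^2n^2$ entries.
Set $\alpha_s$ and $\beta_t$ to zero for the columns and rows outside
$K'$. With $\eps_0=c_0/2$, this gives an algorithm for $K'$ with error at
most $1/2$. Apply Theorem~\ref{thm:matrix} with $\Gamma=\kappa n$.

(b) The proof of Theorem~\ref{thm:matrix} uses $\Gamma$ only through
\eqref{eq:energy}. It suffices to verify that inequality with
$\Gamma^2=5n^2/\eta^4$, since restriction to $K'$ preserves it.

Let $M(\sigma,\tau)$ be the matrix computed when $\alpha_s,\beta_t$ are
replaced by $\sigma_s\alpha_s,\tau_t\beta_t$. It is bilinear in
$(\sigma,\tau)$. For vectors of signs $\sigma,\tau$,
\[
4\eta^2M(\sigma,\tau)=\sum_{a,a'=\pm1}aa'
\bigl(M(1+a\eta\sigma,\,1+a'\eta\tau)-K\bigr),
\]
so $\norm{M(\sigma,\tau)}_F^2\le n^2/\eta^4$. Take $\tau\equiv1$, and let
$\sigma$ be constant on each window, with independent uniform signs.
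Taking expectations gives $\sum_j\norm{V_j+W_j}_F^2\le n^2/\eta^4$. If
instead $\tau$ is drawn in the same way, independently of $\sigma$, we
get $\sum_j\norm{V_j}_F^2\le n^2/\eta^4$. The triangle inequality then
gives $\sum_j\norm{W_j}_F^2\le4n^2/\eta^4$, and \eqref{eq:energy} follows.
\end{proof}

\section{Low-memory algorithms}\label{sec:upper}

We first lower the workspace of the multiscale butterfly algorithm while
keeping its operation count. We then construct algorithms whose number
of transfers matches Section~\ref{sec:lower} at every $S\le n$.

\subsection{Reordered multiscale butterfly algorithm}

We use the following features of \cite[Section 4.1]{LYY}, stated in
dimension $d$. The $j$th corona has outer width $N_j=N/2^{j-1}$. The
algorithm keeps $q^d$ coefficients for each pair of dyadic boxes $A$ in
space and $B$ in frequency whose widths satisfy $w_Aw_B=1$. Here $q$ is
the interpolation order. The coefficients are initialized from $g$ at
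$w_B=b$ and evaluated on $X$ at $w_B=N_j/b$. In between, those of $(A,B)$
are computed from the pairs formed by the parent of $A$ and the children
of $B$. One change of representation acts on each pair separately. We use
the coronas with $N_j\ge16$, and sum the remaining $O(1)$ frequencies
directly.

\begin{proposition}\label{prop:reorder}
Let $N$ and $b$ be powers of two with $4\le b\le\sqrt N$. On the $j$th
corona use the parameter $b_j=\max(4,\,b\,2^{-\lfloor j/2\rfloor})$. The
result of the multiscale butterfly algorithm can then be computed with
$O(q^dn/b^{2d})$ registers, $O(n(b^d+\log N))$ transfers, and
$O(q^{2d}n(b^d+\log N))$ operations.
\end{proposition}

\begin{proof}
We have $1\le N_j/b_j^2\le2N/b^2$. As with the FFT graph, the middle
levels split into independent smaller butterflies. For each corona, each
spatial box $A_0$ of width $1/b_j$, and each frequency box $B_0$ of width
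$N_j/b_j$ that meets the corona, do the following.
\begin{enumerate}
\item \emph{Initialization.} Load each input of the corona in $B_0$ once,
forming the coefficients of $(A_0,B)$ for all $B\subset B_0$ of width
$b_j$.
\item \emph{Recursion.} Run through the levels, visiting only pairs with
$A\subset A_0$ and $B\subset B_0$. These depend on no other pairs.
\item \emph{Termination.} Update each output in $A_0$ once, and clear the
workspace.
\end{enumerate}
Each level has $(w_B/b_j)^d(N_j/(b_jw_B))^d=(N_j/b_j^2)^d$ pairs, and two
levels are stored at a time. This proves the bound on the registers.

Corona $j$ takes $O(b_j^dn)$ transfers, and
$\sum_jb_j^d=O(b^d+\log N)$. Each transfer costs $O(q^d)$ operations. The
recursion visits $O(N_j^d\log N_j)$ pairs in all, at $O(q^{2d})$
operations each. Summing over $j$ gives the result.
\end{proof}

For fixed $q$ this is $O(n\log n+n^{3/2}/\sqrt S)$ operations in
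workspace $S$. The proposition concerns cost only; see \cite{CDY,BBM} for
the choice of $q$. The rest of this section includes its own error bounds
and counts transfers only.

\subsection{Sliding schedule}

The algorithm above fills the workspace and then empties it. To reach the
optimal constant, loads and updates have to be interleaved.

\begin{lemma}\label{lem:slide}
Partition the rows of a matrix $M$ into $m$ classes and its columns into
$m$ classes, each of size at most $p$. Suppose that every block has rank
at most $r$. For each integer $1\le w\le m$, there is a single-link
algorithm for $M$ with $rw(w+1)/2$ registers and at most
$\lceil m/w\rceil(2m+w)p$ transfers.
\end{lemma}

\begin{proof}
Index the row classes $A_a$ and the column classes $B_k$ modulo $m$, and
factor each block through $\mathbb C^r$. Split the residues $a-k$ into
$\lceil m/w\rceil$ runs of at most $w$ consecutive values. Each run is
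handled in one sweep. After a cyclic shift of the row labels, the run is
$\{0,\dots,v-1\}$ with $v\le w$. For $i=2-v,\dots,m$, do the following.
\begin{enumerate}
\item Load each input in $B_i$ once. Form the $r$ coefficients of every
block $(a,i)$ with $i\le a<i+v$ and $1\le a\le m$.
\item If $i\ge1$, update each output in $A_i$ once, using the blocks
$(i,k)$ with $i-v<k\le i$. Then release their registers.
\end{enumerate}
A sweep loads $m+v-1$ classes, updates $m$ classes, and applies each
block of the run exactly once. The blocks $(a,k)$ stored at step $i$
satisfy $k\le i\le a<k+v$. There are at most $v(v+1)/2$ of them.
\end{proof}

\subsection{Complexity analysis}

Consider a spatial cube and a frequency cube with lower corners
$x_0,\xi_0$. As in \cite{CDY,LYY}, the corresponding block of $K$ equals
$\ee(R(x,\xi))$ up to row and column factors of modulus one, where
\begin{equation}\label{eq:res}
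R(x,\xi)=\Phi(x,\xi)-\Phi(x_0,\xi)-\Phi(x,\xi_0)+\Phi(x_0,\xi_0)
=(x-x_0)\cdot\bar J\,(\xi-\xi_0).
\end{equation}
Here $\bar J$ is the average of $\Phi_{x\xi}$ over the product of the
segments $[x_0,x]$ and $[\xi_0,\xi]$. The matrix $\Phi_{x\xi}$ is
homogeneous of degree zero and hence bounded, so \eqref{eq:res} remains
valid when the second segment meets the origin. From now on, the
\emph{side} of a cube in $X$ or $\Omega$ is its number of grid points per
edge. Cubes cut off by a boundary are allowed.

\begin{theorem}\label{thm:upper}
Let $\Phi$ be any phase as in \eqref{eq:fio}, and fix $0<\eps<1$. There
are single-link algorithms with $S$ registers and entrywise error at most
$\eps$ such that
\begin{itemize}
\item[(a)] $T\lesssim_\eps n^{3/2}/\sqrt S$ for all $1\le S\le n$;
\item[(b)] $T\le(\sqrt2\,I(\Phi)+o(1))\,n^{3/2}/\sqrt S$ as $S\to\infty$
and $S/n\to0$, where
\[
I(\Phi)=\int_{[0,1]^d}\int_{[-1/2,1/2]^d}\sqrt{\rho(x,\omega)}\,
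d\omega\,dx .
\]
\end{itemize}
\end{theorem}

Note that the leading constant in (b) does not depend on the accuracy.

\begin{proof}
(a) Consider a pair of cubes of side $L\ge\sqrt N$. Cut both into cells
of side $\ell=\lceil c\sqrt{\eps N}\rceil$, with $c=c(\Phi)$ small. By
\eqref{eq:res}, $2\pi|R|\le\eps$ on each pair of cells. Each block of $K$
is then within $\eps$ of a matrix of rank one. Apply
Lemma~\ref{lem:slide} with $r=1$, $p=\ell^d$, $m=\lceil L/\ell\rceil^d$
and $w=\min(m,\lfloor\sqrt S\rfloor)$. The pair of cubes takes
\begin{equation}\label{eq:crude}
O_\eps\bigl(L^d+L^{2d}/\sqrt{nS}\bigr)
\end{equation}
transfers. The case $L=N$ proves (a).

(b) Fix $\delta>0$ and an integer $k\ge1/\delta$. Cut the spatial and
frequency domains into $k^d$ equal cubes each. By \eqref{eq:crude}, the
pairs whose frequency cube meets $\{|\xi|\le\delta N\}$ take a total of
$(O_\eps(\delta^d)+o(1))n^{3/2}/\sqrt S$ transfers.

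Let $(A,B)$ be one of the other pairs, and let $\rho_{AB}$ be the maximum
of $\rho$ on it. Cut $A$ and $B$ into cells of side
$\ell=\lfloor\Lambda\sqrt N\rfloor$. We claim that for a large constant
$\Lambda=\Lambda(\delta,\eps)$ and all large $N$, each block of $K$ is
within $\eps$ of a matrix of rank at most
\[
r=\lfloor(\rho_{AB}+\delta)\Lambda^{2d}\rfloor\ge1 .
\]
This is the usual phase-space count, in the spirit of Landau
\cite{Landau}. To prove it, write $x=x_0+\Lambda y/\sqrt N$ and
$\xi=\xi_0+\Lambda\sqrt N z$ with $y,z\in[0,1]^d$. By \eqref{eq:res},
$R=\Lambda^2y\cdot Jz+o(1)$ uniformly, where $J=\Phi_{x\xi}(x_0,\xi_0)$.
Take $a>1$ and a smooth function $\chi$ that equals one on $[0,1]^d$ and
is supported in an open cube of width $a$. Expanding
$\chi(y)\ee(y\cdot v)$ in a Fourier series gives
\[
\ee(y\cdot v)=a^{-d}\sum_{\nu\in a^{-1}\Z^d}
\widehat\chi(\nu-v)\,\ee(y\cdot\nu),\qquad y\in[0,1]^d,\ v\in\R^d .
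\]
For a suitable $C(a,\eps)$, the terms with $|\nu-v|>C(a,\eps)$ have
absolute sum at most $\eps/2$. It therefore suffices to keep the $\nu$
within distance $C(a,\eps)$ of the parallelepiped $\Lambda^2J[0,1]^d$.
Since $J$ is bounded, their number is at most
$a^d|\det J|\Lambda^{2d}+O_{a,\eps}(\Lambda^{2d-2})$. Taking $a$ close to
one and then $\Lambda$ large proves the claim.

Now apply Lemma~\ref{lem:slide} with the largest $w$ for which
$rw(w+1)/2\le S$. Then
\[
m\sim\frac{\sqrt n}{(k\Lambda)^d},\qquad mp\sim\frac n{k^d},\qquad
w\sim\sqrt{2S/r}=o(m).
\]
The number of transfers for the pair $(A,B)$ is at most
\[
(1+o(1))\frac{2m^2p}w\le(\sqrt2+o(1))\,
\frac{\sqrt{\rho_{AB}+\delta}}{k^{2d}}\,\frac{n^{3/2}}{\sqrt S}.
\]
Summing over the pairs gives a Riemann sum for $\sqrt{\rho+\delta}$. Let
$k\to\infty$ and then $\delta\to0$.
\end{proof}

Theorems~\ref{thm:lower}(a) and \ref{thm:upper}(a) together prove
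\eqref{eq:main}.

\section{The role of cancellation}\label{sec:cancel}

This section shows that the loss of a power of $\kappa$ in
Theorem~\ref{thm:lower} is unavoidable. We adapt two ideas developed for
Kronecker powers. Alman and Williams \cite{AW} obtain low-rank plus sparse
decompositions from polynomials and concentration. Alman \cite{Alman} and
Alman, Guan and Padaki \cite{AGP} turn such decompositions into smaller
depth-two circuits. We do not try to optimize the exponent, which is very
small.

An \emph{expansion} is a sum of matrices of rank one. Its \emph{cost} is
the number of nonzero rows plus the number of nonzero columns, summed
over the terms. Its \emph{height} is the largest entry of the sum of the
entrywise absolute values of the terms. Under entrywise multiplication by
an expansion with $r$ terms, the cost grows by a factor of at most $r$,
and the height is at most the product of the two heights.

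\begin{lemma}\label{lem:bilinear}
There is an absolute constant $c_1\in(0,1)$ with the following property.
Let $m\ge4$ be a power of four, let $\mu=m^d$, and let $y$ and $z$ each
range over a list of $P$ points in $[0,m)^d$. Then $\ee(y\cdot z)$ is
approximated, with entrywise error $O(1/\mu)$, by an expansion of cost
$O(P\mu^{1-c_1})$ and height $O(\mu^{10})$. The implicit constants depend
only on $d$.
\end{lemma}

\begin{proof}
All products of matrices in this proof are entrywise. Split $y=y'+y''$
and $z=z'+z''$ into integer and fractional parts. Then
\[
\ee(y\cdot z)=UVG,\qquad U=\ee(y'\cdot z''),\quad
V=\ee(y''\cdot z'),\quad G=\ee(y''\cdot z'').
\]

\emph{Expansions of the factors.} The Taylor series of $G$ gives an
expansion $\widetilde G$ with $O(\log^d\mu)$ terms, height $O(1)$, and
error at most $\mu^{-6}$. For $V$, cut the range of $y''$ into cubes of
width $m^{-1/2}$ and the range of $z'$ into cubes of width $m^{1/2}$.
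There are $\sqrt\mu$ cubes of each kind. On each pair of cubes the same
Taylor series applies after row and column factors are removed. This
gives an expansion $\widetilde V$ of cost $O(P\sqrt\mu\log^d\mu)$, height
$O(1)$, and error at most $\mu^{-6}$. Construct $\widetilde U$ in the same
way.

\emph{Low-rank plus sparse splitting.} Let $a_1,\dots,a_\lambda$ be the
binary digits of the coordinates of $y'$, where $\lambda=\log_2\mu$. Then
$y'\cdot z''\equiv\sum_ia_it_i\pmod1$ for numbers $t_i=t_i(z)\in[0,1)$.
Hence
\[
U=\ee\Bigl(\tfrac12\sum_it_i\Bigr)\ee(\vartheta),\qquad
\vartheta=\sum_i(a_i-\tfrac12)t_i .
\]
Define $L_U$ by replacing $\ee(\vartheta)$ with its Taylor polynomial of
degree $D=\lfloor\lambda/16\rfloor$. Written in monomials of the
$a_i-\frac12$, it is an expansion with at most
$\binom{\lambda+D}D\le(17e)^{\lambda/16}\le\mu^{0.35}$ terms. Its height
is at most $e^{\pi\lambda}\le\mu^5$.

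Fix $\delta>0$ with $32\pi e\delta\le2^{-96}$. Where
$|\vartheta|\le\delta\lambda$, we have
\[
|U-L_U|\le\Bigl(\frac{2\pi e\delta\lambda}{D+1}\Bigr)^{D+1}\le\mu^{-6}.
\]
Let $R_U=U-L_U$ where $|\vartheta|>\delta\lambda$, and $R_U=0$ elsewhere.
It depends only on $(y',z)$. For each $z$, Hoeffding's inequality shows
that $R_U\ne0$ for at most $2\mu^{1-2\delta^2}$ of the $\mu$ possible
values of $y'$. Define $L_V$ and $R_V$ symmetrically, so that $R_V$
depends only on $(y,z')$.

\emph{Assembly.} We have the identity
$UV=(U-L_U)(V-L_V)+L_UV+UL_V-L_UL_V$. We take as our approximation
\begin{equation}\label{eq:assembly}
\widetilde G\,\bigl(R_UR_V+L_U\widetilde V+\widetilde UL_V-L_UL_V\bigr).
\end{equation}
Wherever $R_UR_V$ differs from $(U-L_U)(V-L_V)$, the former is zero and
the latter has modulus at most $\mu^{-6}(1+\mu^5)$. The next two terms
each have error at most $\mu^5\mu^{-6}$. So \eqref{eq:assembly} has error
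$O(1/\mu)$.

On the rows with a given $y'$ and the columns with a given $z'$, the
matrix $R_UR_V$ has rank at most one. Each row and each column is nonzero
in at most $2\mu^{1-2\delta^2}$ of these blocks. Thus $R_UR_V$ has cost
$O(P\mu^{1-2\delta^2})$. The other three terms have cost
$O(P\mu^{0.85}\log^d\mu)$. Multiplication by $\widetilde G$ adds a factor
$O(\log^d\mu)$, and all heights are $O(\mu^{10})$. The lemma follows with
$c_1=\delta^2$.
\end{proof}

To use $S$ registers we need many blocks of $K$ whose expansions have the
same supports. Neighboring blocks have this property, because their mixed
Hessians nearly agree.

\begin{theorem}\label{thm:cancel}
Let $\Phi$ be any phase as in \eqref{eq:fio}, and fix $0<\eps<1$. For
$S\ge1$ and $2\le\kappa\le n/S$,
\[
\Tmin(S,\eps,\kappa)\lesssim_\eps\kappa^{-c_1/10}\,n^{3/2}/\sqrt S .
\]
\end{theorem}

\begin{proof}
Let $C\mu^{10}$, with $C\ge1$, be the height bound in
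Lemma~\ref{lem:bilinear}. For $\kappa$ below any constant depending on
$\Phi$ and $\eps$, the claim follows from Theorem~\ref{thm:upper}(a).
Otherwise, let $m$ be the largest power of four such that $\mu=m^d$
satisfies $C\mu^{10}\le\kappa$. We may assume that $m$ is large.

Cut $X$ and $\Omega$ into \emph{tiles} of side
$\ell=\lceil cm\sqrt N\rceil$, with $c=c(\Phi)$ small. Collect the tiles
into cubic \emph{groups} of $\nu^d$ tiles, where
$\nu=\lfloor S^{1/(2d)}\rfloor$. The side $L=\nu\ell$ of a group
satisfies
\[
L^d\asymp\mu\sqrt{nS},\qquad L/N\lesssim m(S/n)^{1/(2d)}\le m^{-4}.
\]
There are $O(n^2/L^{2d})$ pairs of groups. In a fraction $O(1/\mu)$ of
them, the frequency group comes within $N/m$ of the origin. By
\eqref{eq:crude}, these take $O_\eps(\mu^{-1}n^{3/2}/\sqrt S)$ transfers
in total.

On any other pair of groups, the $x$-derivatives of $\Phi_{x\xi}$ are
$O(1)$ and its $\xi$-derivatives are $O(m/N)$. So
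$\Phi_{x\xi}=J+O(m^{-3})$ there, for a single matrix $J$. On a pair of
tiles with lower corners $x_0,\xi_0$, put
\[
y=\sqrt N(x-x_0),\qquad z=J(\xi-\xi_0)/\sqrt N+(m/2,\dots,m/2).
\]
Both lie in $[0,m)^d$ when $c$ is small. By \eqref{eq:res}, this block of
$K$ equals $\ee(y\cdot z)+O(1/m)$, up to row and column factors of modulus
one. The lists of points $y$ and $z$ are the same for all pairs of tiles
in the two groups; tiles cut off by a boundary use sublists.

Take the expansion from Lemma~\ref{lem:bilinear} with $P=\ell^d$, and
assign one register to each of the $\nu^{2d}\le S$ pairs of tiles. Process
one term of the expansion at a time. In every frequency tile, load the
inputs in the column support of the term. Each load feeds the $\nu^d$
registers of that tile, with the appropriate column factors. Then, in
every spatial tile, update the outputs in the row support, each from the
$\nu^d$ registers of that tile. Finally clear the registers.

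A pair of groups takes $O(\nu^d\ell^d\mu^{1-c_1})=O(L^d\mu^{1-c_1})$
transfers. The total is
\[
O\bigl(n^2\mu^{1-c_1}/L^d\bigr)=O\bigl(\mu^{-c_1}n^{3/2}/\sqrt S\bigr).
\]
On these pairs the entrywise error is $O(1/m)$, which is at most $\eps$.
Every entry of $M^\sharp$ is at most $\kappa$. Since
$\mu\asymp\kappa^{1/10}$, the theorem follows.
\end{proof}

\section{Examples}\label{sec:examples}

\textbf{Example 1.} Let $\Phi(x,\xi)=x\cdot\xi$, so that $K$ is the DFT
and $\norm K=\sqrt n$. Theorem~\ref{thm:matrix} gives
\[
\Tmin(S,\eps,\kappa)\ge\frac{(1-\eps)^2}{\kappa^2}\,
\frac{n^2}{\sqrt{nS/2}+1/8}.
\]
Let $N$ be a square. Classify $Nx$ and $\xi$ by their residues modulo
$\sqrt N$, as in the Cooley--Tukey factorization. Each block of $K$ then
has rank exactly one. Lemma~\ref{lem:slide} applies with $m=p=\sqrt n$
and $w\sim\sqrt{2S}$, and we conclude that
\[
\Tmin(S,0,1)=(\sqrt2+o(1))\frac{n^{3/2}}{\sqrt S}
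\qquad\text{as }S\to\infty,\ S/n\to0 .
\]
Processing square arrays of blocks one at a time would give the constant
$2$.

\medskip\noindent
\textbf{Example 2.} Suppose that $\Phi(x,\xi)-x\cdot\xi$ is
$\Z^d$-periodic in $x$. For each $\xi\ne0$, the map
$x\mapsto\nabla_\xi\Phi(x,\xi)$ of the torus has degree one. Hence
$\int_{[0,1]^d}\det\Phi_{x\xi}\,dx=1$. The phase is therefore somewhere
nondegenerate, and \eqref{eq:main} holds.

If the determinant never vanishes, it is positive, and the
Cauchy--Schwarz inequality gives $I(\Phi)\le1$. By
Theorem~\ref{thm:upper}(b), at every fixed accuracy such an FIO needs at
most $(\sqrt2+o(1))n^{3/2}/\sqrt S$ transfers as $S\to\infty$ and
$S/n\to0$.

\medskip\noindent
\textbf{Example 3.} The generalized Radon transform in
\cite[Example 1]{LYY} has the phase
$x\cdot\xi+(c_1(x)^2\xi_1^2+c_2(x)^2\xi_2^2)^{1/2}$, with smooth positive
periodic $c_1,c_2$. By Example 2, \eqref{eq:main} applies. At fixed small
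error and bounded cancellation, the least workspace that allows
$O(N^2\log N)$ transfers is of order $N^2/\log^2N$. The largest
two-dimensional runs in \cite{LYY} have $N=2048$ and $b=8$. For these
values, Proposition~\ref{prop:reorder} stores $N^2/b^4=1024$ pairs of
boxes per level on the outer corona, compared with $N^2/b^2=65536$.

\section{Conclusion}\label{sec:conclusion}

For somewhere nondegenerate phases at fixed small error, linear
accumulation algorithms with bounded cancellation obey the tradeoff
$T^2S\asymp n^3$. The memory bound of the multiscale butterfly algorithm
in two dimensions improves from $N^2/b^2$ to $N^2/b^4$. Within this class
it cannot be improved further at $O(b^2N^2)$ transfers. The lower bounds
do not cover nonlinear algorithms or algorithms that read their output
back.

Two questions remain. The first is the leading constant for a general
phase, for which we have only the upper bound $\sqrt2\,I(\Phi)$ and a
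positive lower bound. The second is the true power of $\kappa$, which lies
between those of Theorems~\ref{thm:lower} and \ref{thm:cancel}.

\begin{thebibliography}{99}\small

\bibitem{Abr} K. Abrahamson. Time-space tradeoffs for algebraic problems
on general sequential machines. \emph{J. Comput. System Sci.} 43, 1991.

\bibitem{Ailon} N. Ailon. An $n\log n$ lower bound for Fourier transform
computation in the well conditioned model. arXiv:1403.1307.

\bibitem{Alman} J. Alman. Kronecker products, low-depth circuits, and
matrix rigidity. \emph{STOC}, 2021.

\bibitem{AGP} J. Alman, Y. Guan and A. Padaki. Smaller low-depth circuits
for Kronecker powers. \emph{SODA}, 2023.

\bibitem{AW} J. Alman and R. Williams. Probabilistic rank and matrix
rigidity. \emph{STOC}, 2017.

\bibitem{BKW} P. Beame, N. Kornerup and M. Whitmeyer. Quantum time-space
tradeoffs for matrix problems. arXiv:2401.05321.

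\bibitem{BBM} S. B\"orm, C. B\"orst and J. M. Melenk. An analysis of a
butterfly algorithm. arXiv:1703.01941.

\bibitem{CDY} E. Cand\`es, L. Demanet and L. Ying. A fast butterfly
algorithm for the computation of Fourier integral operators.
\emph{Multiscale Model. Simul.} 7, 2009. arXiv:0809.0719.

\bibitem{HR} D. Harvey and D. S. Roche. An in-place truncated Fourier
transform and applications to polynomial multiplication. arXiv:1001.5272.

\bibitem{HK} J.-W. Hong and H. T. Kung. I/O complexity: the red-blue
pebble game. \emph{STOC}, 1981.

\bibitem{Hor} L. H\"ormander. Oscillatory integrals and multipliers on
$FL^p$. \emph{Ark. Mat.} 11, 1973.

\bibitem{tensor} P. M. Kielstra, T. Shi, H. Luo, J. Qian and Y. Liu. A
linear-complexity tensor butterfly algorithm for compressing
high-dimensional oscillatory integral operators. arXiv:2411.03029.

\bibitem{Landau} H. J. Landau. Necessary density conditions for sampling
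and interpolation of certain entire functions. \emph{Acta Math.} 117,
1967.

\bibitem{LY} Y. Li and H. Yang. Interpolative butterfly factorization.
arXiv:1605.03616.

\bibitem{LYY} Y. Li, H. Yang and L. Ying. A multiscale butterfly algorithm
for multidimensional Fourier integral operators. \emph{Multiscale Model.
Simul.} 13, 2015. arXiv:1411.7418.

\bibitem{Mor} J. Morgenstern. Note on a lower bound of the linear
complexity of the fast Fourier transform. \emph{J. ACM} 20, 1973.

\bibitem{MSW} A. Morrison Orozco, N. Sheffield and R. Williams. Computing
faster with a full memory: catalytic algorithms break time-space lower
bounds. arXiv:2610.24377.

\bibitem{PDMY} J. Poulson, L. Demanet, N. Maxwell and L. Ying. A parallel
butterfly algorithm. arXiv:1305.4650.

\bibitem{Pud} P. Pudl\'ak. A note on the use of determinant for proving
lower bounds on the size of linear circuits. \emph{Inform. Process.
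Lett.} 74, 2000.

\bibitem{SS} J. E. Savage and S. Swamy. Space-time trade-offs on the FFT
algorithm. \emph{IEEE Trans. Inform. Theory} 24, 1978.

\bibitem{Tompa} M. Tompa. Time-space tradeoffs for computing functions,
using connectivity properties of their circuits. \emph{J. Comput. System
Sci.} 20, 1980.

\end{thebibliography}

\end{document}
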